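# A sharp smoothing threshold for least-absolute recovery with the minimax-concave penalty and Gaussian measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how accurately the ℓ₁-norm loss can be smoothed before a weakly concave penalty creates spurious solutions. We study the minimax-concave penalty with $M$ Gaussian measurements of a $K$-sparse signal in $\mathbb R^N$, where $K\to\infty$ and $K^2\log N=o(M)$. The noise is symmetric and may be heavy-tailed, the regularization parameter lies in a stated range, and the nonzero amplitudes are uniform on an interval where the penalty is concave. Let $\rho<1$ be the ratio of this concavity to the mean curvature of the loss. Without smoothing, the number of sparse local minimizers, averaged over the amplitudes, is $(1-\rho)^{-K+o(K)}$ with high probability. For every fixed bounded smoothing kernel at scale $K/M$, we find an explicit threshold. Above it, with high probability, there is exactly one sparse critical point and it has quadratic growth. Below it, the expected number of sparse local minimizers is exponential in $K$, and the growth constant tends to zero in probability. We also compute the infimum of the approximation error over all kernels above the threshold.

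**Keywords:** Robust sparse recovery; Smoothing; Non-convex regularization; Local minimizers; Lower bound

## 1. Introduction

### 1.1. Background

Sparse recovery estimates a signal $x^0\in\mathbb R^N$ from measurements

$$y=Ax^0+n,\qquad A\in\mathbb R^{M\times N}.\tag{1}$$

When the noise $n$ is impulsive, a common estimator minimizes

$$F(x)=\sum_{i=1}^M\ell([Ax-y]_i)+g(x),\tag{2}$$

where $\ell(t)=|t|$ and $g$ promotes sparsity. Sun et al. [1] replace $|t|$ by $(|t|^p+\varepsilon^p)^{1/p}$ or by an infimal convolution, and apply accelerated proximal gradient methods. For convex $g$, finer smoothing gives a smaller error at the cost of more iterations. For non-convex $g$, their Theorem 3 says only that accumulation points are critical. Their penalties include the ℓ₁-norm minus an infimal convolution, whose basic case is the minimax-concave penalty (MCP) [2].

Can "critical point" be improved to "minimizer" while the smoothing is made arbitrarily accurate?

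For least squares, restricted strong convexity gives uniqueness of sparse local solutions [3,4]. Related results hold for fixed smooth robust losses [5]. For the unsmoothed quantile loss, the oracle estimator is one of the local minimizers when the signal is strong [6]. The closest results on smoothing are [7,8], which establish restricted strong convexity when the smoothing width is large enough relative to the effective dimension and the sample size. These are sufficient conditions with unspecified constants. They do not show that smoothing is necessary.

Our method comes from the study of random landscapes. Counting critical points by random determinants, and the transition from one critical point to exponentially many, appear in [9,10]. The method is developed for empirical risks in [11,12]. The threshold found below is a form of the replicon condition of statistical physics. This condition is derived heuristically for non-convex penalized least squares in [13], and is a hypothesis for the asymptotic formulas in [14]. Marginal stability caused by a piecewise linear loss is predicted for a perceptron in [15]. We know of no earlier proof of both sides of a smoothing threshold for (2), or of the optimal smoothing error.

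### 1.2. Contributions

Under Assumptions (A1)–(A4) of Section 2, we prove three results.

First, for the unsmoothed loss we find the exact exponential rate of the mean number of sparse local minimizers (Theorem 1). It is positive for every $\rho>0$, although the expected objective is strongly convex near the signal.

Second, for a smoothing kernel $k$ we show that the sign of $\int_0^\infty k/(1+k)-\rho$ decides the landscape (Theorem 2). When it is positive, with high probability every sparse critical point is the minimizer over all sparse vectors. When it is negative, the expected number of sparse local minimizers is exponential, and the quadratic growth constant vanishes on typical instances.

Finally, we determine the least approximation error compatible with the first case (Theorem 3). In the natural unit it is $3\rho^2/2$ for $\rho\le1/3$. As $\rho\to0$, the two separable strategies of [1] need errors of order $\rho$ and $\rho^{1+1/p}$.

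The exponential counts are statements about expectations. We do not prove that a typical signal has exponentially many local minimizers. The threshold case itself, and the nonseparable infimal convolutions with $p\ne2$, are not treated.

### 1.3. Outline and notation

Section 2 states the model and reduces it to the signal support. Section 3 proves the counting results and the threshold. Section 4 compares smoothing strategies, and Section 5 concludes. The probabilistic estimates are proved in the appendices.

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb R^T$ for the vectors supported on $T$, and $H-s$ for $H-sI$. A vector is *sparse* if it has at most $2K$ nonzero entries. A point is *critical* if $0\in\partial F$. Positive constants $C,\gamma$ may change between occurrences and do not depend on $K,M,N$.

## 2. The smoothed recovery problem

### 2.1. Model and smoothing kernels

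Fix $\rho\in(0,1)$. We assume the following.

**(A1)** $A$ has independent standard normal entries and $N\ge M$. The noise entries are independent with a fixed even Lipschitz density $q$, where $q(0)>0$. Put $c=2Mq(0)$.

**(A2)** The penalty is the MCP $g(x)=\sum_j\int_0^{|x_j|}(\lambda-\rho ct)_+\,dt$. Put $h=\lambda/c$.

**(A3)** The signal has a fixed support $S$ of size $K$ and fixed signs. Its nonzero magnitudes are independent and uniform on $[b_1h,b_2h]$, for constants $1<b_1<b_2<1/\rho$. The objects $A,n,x^0$ are independent.

**(A4)** $K\to\infty$, $\ \sqrt{M\log N}+K^{3/2}\log N=o(\lambda)$, and $\lambda\sqrt K=o(M)$.

The Cauchy and Gaussian mixture noises of [1] satisfy (A1). The number $c$ is the curvature of the expected ℓ₁-loss at $x^0$. The penalty is $\lambda g_{B,2}$ of [1, Eq. (64)] with $B^TB=(\rho/h)I$. A value of $\lambda$ satisfying (A4) exists exactly when $K^2\log N=o(M)$.

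Some restriction to sparse points is needed. If $N>M$, there are solutions of $Ax=y$ with every $|x_j|>h/\rho$, and all of them are critical.

Set

$$\tau=\frac{\rho}{1-\rho},\qquad \sigma=\frac{K}{(1-\rho)c}.$$

**Definition 1.** A *kernel* is a bounded Borel function $k:[0,\infty)\to[0,\infty)$ with integral one, independent of $K,M,N$. Its smoothing is the even convex loss, unique up to a constant, with

$$\ell'(t)=\int_0^{t/\sigma}k(v)\,dv\qquad(t\ge0).$$

We write $\bar k=\sup k$ and define

$$\Theta(k)=\int_0^\infty\frac{k(t)}{1+k(t)}\,dt,\qquad \Delta(k)=\int_0^\infty t\,k(t)\,dt.\tag{3}$$

The approximation error $\sup(\ell-|\cdot|)-\inf(\ell-|\cdot|)$ equals $\sigma\Delta(k)$. Below, $\ell$ is either $|\cdot|$ or the smoothing of a kernel. We denote by $\mathcal N$ the number of sparse vectors that are strict local minimizers of $F$ on $\mathbb R^N$.

### 2.2. Reduction to the support

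Let $L(z)=\sum_i\ell([Az-n]_i)$, so that $F(x^0+z)=L(z)+g(x^0+z)$.

**Proposition 1.** *There are events $\mathcal E$, depending only on $(A,n)$ and with probability tending to one, on which the following holds. If $\|z\|_0\le3K$, $\|z\|\le4h\sqrt K$ and $G\in\partial L(z)$, then*

$$|G_j-cz_j|\le o(1)(\lambda+c|z_j|)\qquad(1\le j\le N).$$

*The factor $o(1)$ is deterministic and uniform.*

The proof is in Appendix A.

On $\mathbb R^S$ define

$$f(z)=\frac{L(z)}{(1-\rho)c},\qquad f_s(z)=f(z)-\frac s2\|z\|^2,\qquad Z=[-4h,4h]^S.$$

By Proposition 1 there is a sequence $\delta\to0$ such that, on $\mathcal E$ and for all $z\in Z$,

$$\|v-(1+\tau)z\|_\infty\le\delta h\quad(v\in\partial f(z)),\qquad \|G_{S^c}\|_\infty\le\delta\lambda\quad(G\in\partial L(z)).\tag{4}$$

We let $\delta$ decrease slowly enough that $K\sqrt{\log N}=o(\delta\lambda)$.

The signal enters through the vector

$$u=\frac{\rho x^0_S-h\operatorname{sign}(x^0_S)}{1-\rho}.$$

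It is independent of $f$ and uniform on a cube $U\subset(-h,h)^S$ of side $\tau(b_2-b_1)h$. Let $U_a$ be the cube obtained by moving each face of $U$ outward by $a\delta h$. For every fixed real $a$,

$$\operatorname{vol}U_a=e^{o(K)}\operatorname{vol}U.\tag{5}$$

For $j\in S$, the number $x_j^0+u_j$ has the sign of $x^0_j$. Its magnitude divided by $h$ lies in a fixed compact subset of $(0,1/\rho)$. The scalar MCP is at least $\lambda\operatorname{sign}(x_j^0)x_j-\rho cx_j^2/2$, with equality when $x_j$ has this sign and $|x_j|\le h/\rho$. Therefore

$$\frac{F(x^0+z)}{(1-\rho)c}\ge f_\tau(z)-u^Tz+\text{const}\qquad(z\in\mathbb R^S),\tag{6}$$

with equality if $\|z-u\|_\infty\le\delta_0h$, for a constant $\delta_0>0$.

**Lemma 1.** *For large $K$ the following hold.*

*(a) On $\mathcal E$, $F$ attains its minimum over sparse vectors. Every such minimizer, and every sparse critical point, has the form $x^0+z$ with $z\in\mathbb R^S$, $u+\tau z\in\partial f(z)$ and $\|z-u\|_\infty\le\delta h$.*

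*(b) Let $z$ be a strict local minimizer of $f_\tau(z)-u^Tz$ with $\|z-u\|_\infty<\delta_0h$. If $\|G_{S^c}\|_\infty<\lambda$ for all $G\in\partial L(z)$, then $x^0+z$ is a strict local minimizer of $F$.*

**Proof.** (a) Let $T\supset S$ with $|T|\le3K$. At points $z'\in\mathbb R^T$ of norm $4h\sqrt K$, Proposition 1 gives

$$G^Tz'/\|z'\|\ge(4-o(1))\lambda\sqrt K\qquad(G\in\partial L(z')).$$

By convexity this persists at larger radii. In particular, $F$ attains its minimum on $\mathbb R^T$.

If $x=x^0+z$ is critical for the restriction of $F$ to $\mathbb R^T$, the corresponding subgradient satisfies $\|G_T\|_\infty\le\lambda$. Since $\sqrt3<4$, we get $\|z\|<4h\sqrt K$. Proposition 1 then gives $|z_j|\le2h$ and $G_j=cz_j+e_j$, with $e_j=o(\lambda)$ uniformly on $T$.

Thus $x_j$ minimizes the scalar function $\frac c2(x_j-x_j^0)^2+g(x_j)+e_jx_j$, which is $(1-\rho)c$-strongly convex. For $j\notin S$ its minimizer is zero. For $j\in S$ it is $x_j^0+u_j+o(h)$. Hence equality holds in (6) near $z$, so $u+\tau z\in\partial f(z)$, and (4) gives $\|z-u\|_\infty\le\delta h$. Every sparse vector lies in some such $\mathbb R^T$, which proves (a).

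(b) The bound on $G_{S^c}$ holds with a uniform margin near $z$. Hence $F(x)\ge F(x_S)+\epsilon\|x_{S^c}\|_1$ near $x^0+z$, for some $\epsilon>0$. Now use equality in (6). □

**Definition 2.** On $\mathcal E$, let $x^*=x^0+z^*$ minimize $F$ over sparse vectors. Its *growth constant* is

$$\Gamma=\inf_{z\in Z\setminus\{z^*\}}\frac{2\,[F(x^0+z)-F(x^*)]}{(1-\rho)c\,\|z-z^*\|^2}.$$

Off $\mathcal E$ we set $\Gamma=0$.

## 3. Landscape of the smoothing based recovery problem

### 3.1. The unsmoothed loss

**Theorem 1.** *Assume (A1)–(A4) and let $\ell(t)=|t|$. With probability tending to one over $(A,n)$,*

$$\mathbb E[\mathcal N\mid A,n]=(1-\rho)^{-K+o(K)}.$$

**Proof.** Work on $\mathcal E$. The function $f$ is convex and polyhedral. Call $z$ a vertex if $\partial f(z)$ has nonempty interior. Distinct vertices have subdifferentials with disjoint interiors.

If $z$ is not a vertex, then $f$ is affine on a segment centered at $z$. The function $f_\tau(z)-u^Tz$ is strictly concave on that segment, so $z$ is not a local minimizer. Conversely, $z$ is a strict local minimizer whenever $u+\tau z\in\operatorname{int}\partial f(z)$.

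Integrate over $u$ and substitute $v=u+\tau z$ separately for each vertex. Lemma 1 and (4) give

$$\operatorname{vol}U\cdot\mathbb E[\mathcal N\mid A,n]=\operatorname{vol}Q,$$

where $Q$ is the set of $v$ such that $v\in\partial f(z)$ and $v-\tau z\in U$ for some vertex $z\in Z$.

For $z\in Z$ and $v\in\partial f(z)$, (4) gives

$$\|v-\tau z-v/(1+\tau)\|_\infty\le\delta h.\tag{7}$$

Hence $Q\subset(1+\tau)U_1$.

Now take $v\in(1+\tau)U_{-1}$. By (4), a minimizer of $f(z)-v^Tz$ over $Z$ cannot lie on the boundary. So $v\in\partial f(z)$ for some $z\in Z$. There are finitely many distinct subdifferentials, so this $z$ is a vertex for almost every $v$. Then $v\in Q$ by (7).

The result follows from (5) and $1+\tau=(1-\rho)^{-1}$. □

**Remark 1.** For most $(A,n)$, a set of signals of positive measure therefore has at least $(1-\rho)^{-K+o(K)}$ strict local minimizers. All of them have the correct support and signs.

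### 3.2. Determinant estimates

From now on $\ell$ is the smoothing of a kernel $k$. Let $a_i\in\mathbb R^S$ be row $i$ of $A$ restricted to $S$. For $z\in Z$ put

$$r_i=a_i^Tz-n_i,\qquad w_i=k(|r_i|/\sigma),\qquad H=H(z)=\frac1K\sum_iw_ia_ia_i^T.$$

The map $\nabla f_s$ is Lipschitz, with derivative $H-s$ almost everywhere.

For fixed $z$ and $t\in[0,1]$, define a probability measure $\mathbb P_t$ by

$$\frac{d\mathbb P_t}{d\mathbb P}=\prod_{i=1}^M\frac{1+tw_i}{1+t\,\mathbb Ew_i}.$$

The next two propositions hold for large $K$, uniformly in $z\in Z$.

**Proposition 2.** *If $\Theta(k)>\rho$, there are $\eta_0\in(0,1/2)$ and $\gamma>0$ such that*

$$\mathbb E\big[|\det(H-s)|;\ \lambda_{\min}(H)\le\tau+2\eta_0\big]\le e^{-\gamma K}\qquad(\tau\le s\le\tau+\eta_0).$$

**Proposition 3.** *If $\Theta(k)<\rho$, there are $t_1,t_2\in(0,1)$ and $\gamma>0$ with the following properties.*

*(a) With $\mathbb P_{t_1}$-probability tending to one, $H\succ\tau I$ and*

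$$\det(H-\tau)\,\frac{d\mathbb P}{d\mathbb P_{t_1}}\ge e^{\gamma K}.$$

*(b) For each fixed $\eta>0$,*

$$\mathbb E\big[\det(H-\tau);\ H\succeq(\tau+\eta)I,\ \operatorname{tr}(H-\tau)^{-1}\ge t_2K\big]\le e^{-\gamma K}.$$

Both are proved in Appendix C.

### 3.3. Threshold analysis

**Theorem 2.** *Assume (A1)–(A4) and let $\ell$ be the smoothing of a kernel $k$.*

*(i) If $\Theta(k)>\rho$, there is $\eta>0$ such that the following holds with probability tending to one. The function $F$ has exactly one sparse critical point, this point minimizes $F$ over sparse vectors, and $\Gamma\ge\eta$.*

*(ii) If $\Theta(k)<\rho$, then $\mathbb E\mathcal N\ge e^{\gamma K}$ for some $\gamma>0$ and all large $K$. Moreover, $\Gamma\to0$ in probability.*

**Proof.** The area formula [16] states that, for Borel $B\subset Z$,

$$\int\#\{z\in B:\nabla f_s(z)=v\}\,dv=\int_B|\det(H(z)-s)|\,dz.\tag{8}$$

In particular, for almost every $v$, the derivative exists and equals a nonsingular $H(z)-s$ at every solution.

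On $\mathcal E$, suppose that $s\in[\tau,\tau+\frac12]$ and $\|v\|_\infty\le\frac32h$. By (4), the field $\nabla f_s-v$ points strictly outward on every face of $Z$. Hence its degree is one, and every minimizer of $f_s(z)-v^Tz$ over $Z$ is interior. Also by (4), any two zeros of this field are within $4\delta h$ in the maximum norm.

We use contact sets, as in the Alexandrov–Bakelman–Pucci method:

$$E_s=\{z\in Z:\ f_s(z')\ge f_s(z)+\nabla f_s(z)^T(z'-z)\text{ for all }z'\in Z\}.$$

They decrease as $s$ increases. On $\mathcal E$, for $0<\eta\le\frac12$,

$$\Gamma\ge\eta\iff z^*\in E_{\tau+\eta}.\tag{9}$$

The implication from right to left follows from (6) and $\nabla f_\tau(z^*)=u$. Conversely, suppose that $z^*\notin E_s$, where $s=\tau+\eta$. A minimizer of $f_s(z)-\nabla f_s(z^*)^Tz$ then has a smaller value than $z^*$ and lies within $4\delta h$ of it. Equality holds in (6) at both points, so $\Gamma<\eta$.

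*Uniqueness in (i).* On $\mathcal E$, all solutions in $Z$ of $\nabla f_\tau(z)=u$ lie in $U_1$. By (5), (8) and Proposition 2, the probability that some solution in $U_1$ has $\lambda_{\min}(H)\le\tau+2\eta_0$ is at most $e^{-\gamma K+o(K)}$. Otherwise every solution has local degree $+1$, so there is exactly one. Lemma 1 identifies it with $z^*$ and shows that $x^*$ is the only sparse critical point.

*Growth in (i).* Let $0<\eta\le\eta_0$ and $s=\tau+\eta$. Define

$$B=\{z\in U_1\setminus E_s:\ H(z)\succeq(\tau+2\eta_0)I\}.$$

By (8),

$$\operatorname{vol}U\cdot\mathbb P(z^*\in B\mid A,n)\le\int_B\det(H-\tau)\le\Big(1-\frac{\eta}{2\eta_0}\Big)^{-K}\int_B\det(H-s).$$

For almost every $v\in\nabla f_s(B)$, consider the solutions of $\nabla f_s=v$ in $Z$. They all lie in $U_5$. Those in $B$ have local degree $+1$. So does a minimizer of $f_s(z)-v^Tz$, which is not in $B$. The total degree is one, so at least as many solutions have negative determinant as lie in $B$. Thus, on $\mathcal E$,

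$$\int_B\det(H-s)\le\int_{U_5}|\det(H-s)|\,\mathbf 1\{\lambda_{\min}(H)<s\}.$$

Proposition 2 now gives

$$\mathbb P(\mathcal E,\ z^*\in B)\le(1-\eta/(2\eta_0))^{-K}e^{-\gamma K+o(K)}.$$

This tends to zero for small $\eta$. The previous step showed that $H(z^*)\succeq(\tau+2\eta_0)I$ with probability tending to one. Together with (9), this proves (i).

*Counting in (ii).* Fix $z\in U_{-2}$. Let $\mathcal E_z$ be the event that (4) holds at this point with $2\delta$ in place of $\delta$. We claim that $\mathbb P_{t_1}(\mathcal E_z)\to1$ uniformly in $z$.

Under $\mathbb P_{t_1}$, each row of $A$ with its noise entry has a mixture law. It has the original law except with probability $O(K/M)$, when it has the law biased by $w_i$. We have $\mathbb E[w_i\mid A]\le2\sigma\|q\|_\infty$ and $\mathbb Ew_i\sim2\sigma q(0)$. So a biased row has bounded density with respect to the Gaussian law.

We can therefore obtain $\mathbb P_{t_1}$ from $\mathbb P$ by replacing $O_P(K)$ rows, with all old and new entries $O_P(\sqrt{\log N})$. This changes $\nabla L(z)$ by $o_P(\delta\lambda)$ in the maximum norm, which proves the claim.

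On $\mathcal E_z$ we have $\nabla f_\tau(z)\in U$. Lemma 1(b) and (8) give

$$\operatorname{vol}U\cdot\mathbb E\mathcal N\ge\int_{U_{-2}}\mathbb E[\det(H-\tau);\ H\succ\tau I,\ \mathcal E_z]\,dz.$$

By Proposition 3(a), the integrand is at least $(1-o(1))e^{\gamma K}$. Now apply (5).

*Growth in (ii).* Fix $\eta\in(0,\frac12]$. On $\mathcal E$, (8) and (9) give

$$\operatorname{vol}U\cdot\mathbb P(\Gamma\ge\eta\mid A,n)\le\int_{U_1\cap E_{\tau+\eta}}\det(H-\tau).$$

Almost everywhere on this domain, $H\succeq(\tau+\eta)I$. By Proposition 3(b), the part where $\operatorname{tr}(H-\tau)^{-1}\ge t_2K$ has expectation $o(\operatorname{vol}U)$.

On the remaining part, choose $0<\xi<\eta(1-t_2)$. The inequality $-\log(1-x)\le x/(1-x)$ gives

$$\det(H-\tau)\le\det(H-\tau-\xi)\exp\Big(\frac{K\xi t_2}{1-\xi/\eta}\Big).$$

For almost every $v$, the function $f_{\tau+\xi}(z)-v^Tz$ has a unique minimizer over $Z$, because its minimum is concave in $v$ and hence differentiable almost everywhere. So almost every $v$ has at most one preimage in $E_{\tau+\xi}$. By (8) and (4),

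$$\int_{U_1\cap E_{\tau+\xi}}\det(H-\tau-\xi)\le\operatorname{vol}\nabla f_{\tau+\xi}(U_1)\le(1-\xi)^Ke^{o(K)}\operatorname{vol}U.$$

Since $t_2<1-\xi/\eta$, this part is also $o(\operatorname{vol}U)$. Hence $\mathbb P(\Gamma\ge\eta)\to0$. □

## 4. Extensions

### 4.1. The two smoothing strategies

The infimal convolution of [1] with $p=2$ and $B=bI$ is the Huber loss. If $b^{-2}=W\sigma$, its kernel is $W^{-1}\mathbf 1_{[0,W]}$. Then $\Theta=W/(1+W)$ and $\Delta=W/2$. The threshold is $W=\tau$, that is,

$$\frac1{b^2}=\frac{\rho}{(1-\rho)^2}\cdot\frac{K}{2Mq(0)}.\tag{10}$$

For the $\ell_{\varepsilon,p}$ loss with $p\ge2$ and $\varepsilon=W\sigma$, the kernel is $W^{-1}k_p(t/W)$, where

$$k_p(t)=\frac{(p-1)t^{p-2}}{(1+t^p)^{2-1/p}}.$$

Here $\Delta=W$, and $\Theta=\int_0^\infty Wk_p/(W+k_p)$ increases strictly from $0$ to $1$ with $W$. Since $k_p(t)\asymp t^{-p-1}$ at infinity, $\Theta\asymp W^{p/(p+1)}$ as $W\to0$. The threshold error is therefore of order $\rho^{1+1/p}$ as $\rho\to0$.

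### 4.2. The most accurate smoothing

**Theorem 3.** *Define*

$$\Delta_*(\rho)=\begin{cases}\dfrac{3\rho^2}{2},&0<\rho\le\dfrac13,\\[2mm]\dfrac{4}{9(1-\rho)}-\dfrac12,&\dfrac13\le\rho<1.\end{cases}$$

*Every kernel with $\Delta(k)<\Delta_*(\rho)$ satisfies $\Theta(k)<\rho$. For every $\epsilon>0$, some kernel satisfies $\Theta(k)>\rho$ and $\Delta(k)<\Delta_*(\rho)+\epsilon$.*

**Proof.** Let $0<e\le1$, $\alpha=(1-e)^2$ and $\beta>0$. For all $k\ge0$ and $t>0$,

$$\frac{k}{1+k}\le(\alpha+\beta t)k+\big(1-\sqrt{\alpha+\beta t}\big)_+^2.$$

Equality holds at

$$k_*(t)=\big((\alpha+\beta t)^{-1/2}-1\big)_+.$$

Integration gives

$$\Theta(k)\le\alpha+\beta\Delta(k)+\frac1\beta\Big(\frac{2e^3}3-\frac{e^4}2\Big).$$

For $\rho>1/3$, take $e=\frac32(1-\rho)$ and $\beta=e^2$. For $\rho\le1/3$, take $e=1$ and $\beta=1/(3\rho)$. In both cases, $\Theta(k)\ge\rho$ implies $\Delta(k)\ge\Delta_*(\rho)$.

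With the same parameters, direct integration gives

$$\int k_*=\frac{e^2}{\beta},\qquad \Theta(k_*)=\frac{e^2}\beta\Big(1-\frac{2e}3\Big)=\rho,\qquad \Delta(k_*)=\frac1{\beta^2}\Big(\frac{2e^3}3-\frac{e^4}2\Big)=\Delta_*(\rho).$$

For $a>1$, the dilation $a^{-1}k_*(t/a)$ has the same mass, a strictly larger $\Theta$, and $\Delta=a\Delta_*(\rho)$. If $\rho>1/3$, it is a kernel.

If $\rho\le1/3$, it is unbounded and has mass $3\rho$. Truncate it at height $T$, and spread the mass needed to reach one uniformly over $[0,1/T]$. The result is a kernel, and the changes in $\Theta$ and $\Delta$ vanish as $T\to\infty$. In both cases, take $a$ close to one. □

**Table 1.** Threshold approximation errors in units of $\sigma$, evaluated from the formulas above.

| $\rho$ | 0.01 | 0.1 | 1/3 | 0.5 | 0.9 |
|---|---|---|---|---|---|
| Huber loss | 0.00505 | 0.0556 | 0.250 | 0.500 | 4.50 |
| Infimum over kernels | 0.00015 | 0.0150 | 0.167 | 0.389 | 3.94 |

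## 5. Conclusion

In the model (A1)–(A4), the critical point guarantee of [1] can be strengthened. If $\Theta(k)>\rho$, then with high probability a sparse critical point is the minimizer over all sparse vectors. This requires a definite amount of smoothing in the following sense. Every kernel with approximation error below

$$\frac{\Delta_*(\rho)}{1-\rho}\cdot\frac{K}{2Mq(0)}$$

produces exponentially many sparse local minimizers in expectation and a vanishing growth constant. The constant in this bound is sharp.

## Appendix A. Proof of Proposition 1

Let $\psi=\ell'$, or the sign function in the unsmoothed case, and put $\bar\psi(t)=\mathbb E\psi(t-n_1)$. The measure $d\psi$ has mass two and concentrates at zero. Hence $\bar\psi'(t)=\int q(t-s)\,d\psi(s)$ is bounded and equals $2q(0)+O(|t|)+o(1)$. Gaussian integration by parts gives

$$\sum_i\mathbb E\,A_{ij}\psi([Az]_i-n_i)=(1+o(1))cz_j,$$

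uniformly for $\|z\|\le4h\sqrt K=o(1)$.

On each support of size $3K$, take an $M^{-3}$-net of this ball. Together the nets have at most $e^{CK\log N}$ points. With probability tending to one, $\max|A_{ij}|\le3\sqrt{\log N}$. Each admissible $z$ then has a net point $z'$ with $\|A(z-z')\|_\infty<M^{-2}$. By monotonicity, $G_j$ lies between the two sums

$$\sum_iA_{ij}\,\psi\big([Az']_i-n_i\pm M^{-2}\operatorname{sign}A_{ij}\big).$$

Their means are $(1+o(1))cz_j+O(1/M)$.

Write each summand as $A_{ij}\psi(-n_i)+Y_i$. Given $n$, the first terms sum to a centered Gaussian of variance at most $M$. These sums are $O_P(\sqrt{M\log N})$, uniformly in $j$.

Since $\mathbb E|\psi(t-n_i)-\psi(-n_i)|\le C|t|$, we have $\mathbb E|Y_i|^m\le C^mm!\,h\sqrt K$ for integers $m\ge2$. Bernstein's inequality and a union bound over the nets and over $j$ bound all centered sums of the $Y_i$ by

$$O_P\Big(\sqrt{\lambda K^{3/2}\log N}+K\log N\Big).$$

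Both errors are $o_P(\lambda)$ by (A4). □

## Appendix B. Auxiliary lemmas

Fix any sequence $z\in Z$. Proving the estimates for every such sequence gives uniformity.

The density of $r_i$ is $q_z(r)=\mathbb Eq(a_i^Tz-r)$, and $q_z(\sigma v)\to q(0)$ boundedly for each $v$. Thus, if $|\Phi(w)|\le Cw$,

$$\frac MK\,\mathbb E_t\Phi(w_1)\longrightarrow\langle\Phi\rangle_t:=(1+\tau)\int_0^\infty\Phi(k(v))(1+tk(v))\,dv.\tag{B.1}$$

By Bernstein's inequality, $K^{-1}\sum\Phi(w_i)$ deviates from this limit by a fixed amount with $\mathbb P_t$-probability at most $e^{-\gamma K}$, uniformly in $t\in[0,1]$. The same holds if the summands are multiplied by squares of independent standard normals.

For $m>0$ define

$$R_w(m)=\frac1K\sum_i\frac{w_i}{1+mw_i}-\frac1m,\qquad R_t(m)=\Big\langle\frac{w}{1+mw}\Big\rangle_t-\frac1m,$$

$$\Psi_w(m)=\frac1K\sum_i\log(1+mw_i)-\tau m-\log m-1.$$

Then $\Psi_w'=R_w-\tau$. Direct calculation from (B.1) gives

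$$R_m(m)=1+\tau-\frac1m,\qquad R_1'(1)=(1+\tau)(\Theta(k)-\rho),\tag{B.2}$$

and, for fixed $t\in(0,1]$,

$$e^{K\Psi_w(t)}=e^{K(t-1-\log t)+o(K)}\,\frac{d\mathbb P_t}{d\mathbb P}.\tag{B.3}$$

Let $X$ have rows $\sqrt{w_i/K}\,a_i^T$, so that $H=X^TX$.

**Lemma B.1.** *One can construct independent standard Gaussian vectors $a_i'$, independent of $r=(r_i)$, with the following properties. Define $X'$ and $H'$ from the $a_i'$ and the same weights, and put $D=K\|X-X'\|_F^2$.*

*(a) $X-X'$ has rank at most one. For some $\beta>0$, $\mathbb E_te^{\beta D}=e^{o(K)}$ uniformly in $t\in[0,1]$.*

*(b) For a large constant $C_0$, the event $\mathcal G=\{\sum w_i\le C_0K,\ D\le C_0K\}$ satisfies*

$$\mathbb E[|\det(H-s)|;\mathcal G^c]\le e^{-K}\qquad(0\le s\le\tau+1).$$

**Proof.** (a) If $z=0$, take $a_i'=a_i$. Otherwise let $\chi_i=a_i^Tz/\|z\|$. The pair $(\chi_i,r_i)$ has density $\phi(\chi)q(\|z\|\chi-r)$, where $\phi$ is the normal density. Given $r_i$, couple $\chi_i$ maximally to a standard normal $\chi_i'$. Set $a_i'=a_i+(\chi_i'-\chi_i)z/\|z\|$. Then $D=\sum w_i(\chi_i-\chi_i')^2$.

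For $\beta=1/(16\bar k)$, convexity gives

$$e^{\beta w(\chi-\chi')^2}-1\le(w/\bar k)\,\mathbf 1\{\chi\ne\chi'\}\,(e^{\chi^2/4}+e^{\chi'^2/4}).$$

By maximality of the coupling, the expectation of the right side is

$$\frac1{\bar k}\iint k(|r|/\sigma)\,e^{\chi^2/4}\phi(\chi)\,\big|q(\|z\|\chi-r)-q_z(r)\big|\,d\chi\,dr=O(\sigma\|z\|)=o(K/M).$$

The tilt multiplies this by at most $1+\bar k$. Independence of the rows proves (a). The tilt changes only the law of $r$, so the $a_i'$ remain standard Gaussian and independent of $r$ under $\mathbb P_t$.

(b) The same convexity bound and $\mathbb E[w_i\mid a_i]\le CK/M$ give

$$\mathbb Ee^{\beta\operatorname{tr}H}\le e^{CK},\qquad \mathbb Ee^{\beta\sum w_i}\le e^{CK}.$$

Since $|\det(H-s)|\le(s+K^{-1}\operatorname{tr}H)^K$, we get $\mathbb E\det(H-s)^2\le e^{CK}$. Markov's inequality and Cauchy–Schwarz finish the proof. □

Call a function $\varphi$ *regular* if $v\mapsto\varphi(v^2)$ is Lipschitz on $[0,\infty)$. Mirsky's inequality bounds the sum of the differences of singular values by the nuclear norm of the perturbation. So, for regular $\varphi$,

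$$\operatorname{tr}\varphi(H)-\operatorname{tr}\varphi(H')=O(1)\quad\text{on }\mathcal G.\tag{B.4}$$

The next lemma combines determinant concentration, as in [17], with expected characteristic polynomials, as in [18].

**Lemma B.2.** *Take deterministic weights in $[0,\bar k]$ with $\sum w_i\le C_0K$.*

*(a) For regular real $\varphi$, the centered variable $\operatorname{tr}\varphi(H')-\mathbb E\operatorname{tr}\varphi(H')$ is sub-Gaussian with variance proxy $O(1)$.*

*(b) Suppose that $K^{-1}\sum w_i\delta_{w_i}$ converges weakly. Then $R_w$ and $\Psi_w$ have pointwise limits $R$ and $\Psi$, and the spectral law of $H'$ converges in probability to a law $\mu$. If $\mu$ is supported in $[\tau+\eta,\infty)$ for some $\eta>0$, then $m_*=\int(x-\tau)^{-1}d\mu$ satisfies*

$$R<\tau\text{ on }(0,m_*),\qquad R(m_*)=\tau,\qquad \int\log(x-\tau)\,d\mu=\Psi(m_*).$$

*(c) Uniformly in the weights, and for $\zeta$ in a compact subset of the upper half-plane,*

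$$\big(\mathbb E|\det(H'-\zeta)|^2\big)^{1/2}\le e^{-K+o(K)}\int_{-\pi}^{\pi}e^{-K\operatorname{Re}(\zeta e^{i\theta})}\prod_j|1+e^{i\theta}w_j|\,d\theta.$$

**Proof.** (a) Suppose that $\varphi(v^2)$ has Lipschitz constant $C_1$. By the Hoffman–Wielandt inequality, the trace has Lipschitz constant $C_1\sqrt{\bar k}$ in the Gaussian entries. Apply Gaussian concentration.

(b) For $O(K)$ rows, the Marchenko–Pastur theorem [19] gives convergence of the spectral law, with Stieltjes transform satisfying $\zeta=R(m(\zeta))$ for $\operatorname{Im}\zeta>0$. Apply it to the rows with $w_i>\epsilon$. The other rows contribute a multiple of the identity plus an error with expected squared Frobenius norm at most $2C_0\epsilon K$. Letting $\epsilon\to0$ through continuity points of the limiting weight measure gives the same conclusion for $H'$.

Under the support assumption, the equation extends to real $\zeta\le\tau$. There $m(\zeta)$ increases from $0$ to $m_*$, which gives the first two assertions. The functions

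$$\int\log(x-\zeta)\,d\mu(x)\qquad\text{and}\qquad\Psi(m(\zeta))+(\tau-\zeta)m(\zeta)$$

both have derivative $-m(\zeta)$. Their difference vanishes as $\zeta\to-\infty$, which gives the third.

(c) The rank-one determinant identity yields

$$P(\zeta):=\mathbb E\det(\zeta-H')=\prod_j\Big(1-\frac{w_j}K\frac{d}{d\zeta}\Big)\zeta^K.$$

Each operator preserves real-rootedness. The coefficients alternate in sign, so the roots are nonnegative. Let $\nu_1$ be their empirical law and $\nu_2$ the mean spectral law of $H'$. Both have mean at most $C_0$.

The real and imaginary parts of $\Lambda=\operatorname{tr}\log(iy-H')$ have Lipschitz constants at most $\sqrt{2\bar k/y}$. So $\mathbb E|e^{\Lambda-\mathbb E\Lambda}-1|\le1/2$ for all sufficiently large fixed $y$. It follows that

$$\int\log(x^2+y^2)\,d(\nu_1-\nu_2)(x)=O(1/K).$$

Along any subsequence where both laws converge, their limits therefore have equal integrals for all large $y$. Differentiation in $y^2$ and uniqueness of the Stieltjes transform show that the limits agree. Hence $\log|P(\zeta)|=\mathbb E\log|\det(H'-\zeta)|+o(K)$, with the stated uniformity.

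By (a), the left side of (c) is at most $e^{o(K)}|P(\zeta)|$. Finally, $(-1)^KP(\zeta)$ is $K!/K^K$ times the coefficient of $m^K$ in $e^{-K\zeta m}\prod_j(1+mw_j)$. Cauchy's formula on $|m|=1$ proves the claim. □

**Lemma B.3.** *Fix $t\in[0,1]$. If $R_t(m)>\tau$ for some $m>0$, then for some $\gamma_1>0$ and all large $K$,*

$$\mathbb P_t(\lambda_{\min}(H)\le\tau+\gamma_1)\le e^{-\gamma_1K}.$$

**Proof.** Let $\Omega=\operatorname{diag}(\sqrt{w_i})$, and let $\xi\in\mathbb R^M$ and $\xi'\in\mathbb R^K$ be independent standard Gaussian vectors. Gordon's inequality [20], applied given the weights, states that

$$\mathbb P_t\big(\sqrt K\,s_{\min}(X')<y\big)\le2\,\mathbb P_t\Big(\max_{\|v\|\le1}\{\xi^T\Omega v-\|\Omega v\|\,\|\xi'\|\}\le y\Big).$$

Choose the unit vector with $v_i\propto\sqrt{w_i}\,\xi_i/(1+mw_i)$. Put $\alpha_1=\langle w/(1+mw)\rangle_t$ and $\alpha_2=\langle w^2/(1+mw)^2\rangle_t$. Divided by $\sqrt K$, the expression in braces concentrates exponentially around

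$$\frac{\alpha_1-\sqrt{\alpha_2}}{\sqrt{\alpha_1-m\alpha_2}}.$$

This is positive, since $\alpha_1>m\alpha_2$ and $\alpha_1>1/m$. Its square is at least $R_t(m)$, because

$$(\alpha_1-\sqrt{\alpha_2})^2-(\alpha_1-m\alpha_2)(\alpha_1-1/m)=\alpha_1\big(\sqrt{m\alpha_2}-m^{-1/2}\big)^2.$$

By Lemma B.1(a), $\|X-X'\|_F$ exceeds any fixed positive number with exponentially small probability. So the bound transfers to $X$. □

## Appendix C. Proofs of Propositions 2 and 3

**Proof of Proposition 2.** By (B.2), $R_1(1)=\tau$ and $\kappa:=R_1'(1)>0$. Thus Lemma B.3 applies with $t=1$. Take $2\eta_0\le\gamma_1$ and let $\mathcal A=\{\lambda_{\min}(H)\le\tau+2\eta_0\}$.

By Lemma B.1(b), we may restrict to $\mathcal G$. With $\zeta=s+i\eta_0$, (B.4) gives $|\det(H-s)|\le C|\det(H'-\zeta)|$ there. Apply Cauchy–Schwarz given $r$, and then Lemma B.2(c). The expectation over $\mathcal A\cap\mathcal G$ is at most

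$$\int_{-\pi}^{\pi}e^{K(-1-\tau\cos\theta+2\eta_0)+o(K)}\ \mathbb E\Big[\prod_j|1+e^{i\theta}w_j|\ \mathbb P(\mathcal A\mid r)^{1/2}\Big]\,d\theta.$$

We bound the integrand in two ways. First,

$$|1+e^{i\theta}w|\le1+w-(1-\cos\theta)\frac{w}{1+w}.$$

By (B.1), the integrand is at most

$$\exp\{K[2\eta_0-\kappa(1-\cos\theta)+o(1)]\}.$$

Second, use $|1+e^{i\theta}w|\le1+w$, change the measure to $\mathbb P_1$, and apply Jensen's inequality and Lemma B.3. The integrand is at most

$$\exp\{K[2\eta_0+\tau(1-\cos\theta)-\gamma_1/2+o(1)]\}.$$

Use the first bound when $1-\cos\theta\ge\gamma_1/(4\tau)$, and the second otherwise. For small $\eta_0$, both are exponentially small. □

**Proof of Proposition 3.** By (B.2), $R_1(1)=\tau$ and $R_1'(1)<0$. Fix $m_0<1$ with $R_1(m_0)>\tau$.

(a) The function $R_t(m)$ is increasing and Lipschitz in $t$, uniformly in $m$. Suppose that $t,m\le1$ and $R_t(m)>\tau$. Then $m\ge1/C$. Also $m<t$, since otherwise $R_t(m)\le R_m(m)\le\tau$. Therefore

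$$t_*=\inf\Big\{t\in[0,1]:\sup_{0<m\le1}R_t(m)>\tau\Big\}$$

lies in $(0,1)$. For each $t\in(t_*,1)$ there is $m_1<t$ with $R_t(m_1)>\tau$, while

$$R_t(m)\le\tau+C(t-t_*)\qquad(0<m\le1).$$

Under $\mathbb P_t$, the weight measure in Lemma B.2(b) converges in probability, with $R=R_t$. By Lemma B.3, $H\succeq(\tau+\gamma_1)I$ with probability tending to one. The limiting spectral law, which $H$ and $H'$ share, is therefore supported in $[\tau+\gamma_1,\infty)$. Lemma B.2(b) gives $m_*<m_1<t$ and

$$\frac1K\log\det(H-\tau)\ge\Psi(m_*)-o_P(1)\ge\Psi_w(t)-C(t-t_*)-o_P(1).$$

The last step uses $\Psi'=R_t-\tau$. By (B.3),

$$\frac1K\log\Big(\det(H-\tau)\frac{d\mathbb P}{d\mathbb P_t}\Big)\ge t-1-\log t-C(t-t_*)-o_P(1).$$

Since $t_*-1-\log t_*>0$, any $t_1>t_*$ close enough to $t_*$ proves (a).

(b) By the concentration following (B.1), there is $\gamma_2>0$ such that

$$\mathbb P_t(R_w(m_0)\le\tau)\le e^{-\gamma_2K}$$

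for all $t$ near one. Choose such a value $t_2\in(m_0,1)$ with $t_2-1-\log t_2<\gamma_2/2$.

Let $\mathcal A$ be the event in (b). We claim that, uniformly in $r$,

$$\mathbb E[\det(H-\tau);\ \mathcal A\cap\mathcal G\mid r]\le e^{K\Psi_w(t_2)+o(K)}\,\mathbf 1\{R_w(m_0)\le\tau\}+e^{-K}.\tag{C.1}$$

By compactness, it suffices to check this along sequences of weights that converge as in Lemma B.2(b). There are three cases.

1. If $\mu$ charges $[0,\tau+\eta)$, take $\varphi(x)=(\tau+\eta-x)_+$.
2. If $\mu$ is supported in $[\tau+\eta,\infty)$ and $m_*<t_2$, take $\varphi(x)=1/\max(x-\tau,\eta)$.
3. Otherwise, $\mu$ is supported in $[\tau+\eta,\infty)$ and $m_*\ge t_2>m_0$.

In the first two cases, (B.4) shows that $\mathcal A\cap\mathcal G$ forces $\operatorname{tr}\varphi(H')$ to deviate from its mean by order $K$. By Lemma B.2(a), this has probability at most $e^{-\gamma K^2}$. The conditional second moment of the determinant on $\mathcal G$ is at most $e^{CK}$, by (B.4) and Lemma B.2(c). Cauchy–Schwarz gives (C.1).

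In the third case, $R_w(m_0)<\tau$ for large $K$, and $\Psi(m_*)\le\Psi(t_2)$. Apply (B.4) and Lemma B.2(a),(b) to $\varphi(x)=\log\max(x-\tau,\eta)$. The left side of (C.1) is then at most $e^{K\Psi(m_*)+o(K)}$, which proves the claim.

Now take expectations in (C.1) and use (B.3). The first term is at most $e^{-\gamma_2K/2+o(K)}$. Lemma B.1(b) bounds the contribution of $\mathcal G^c$. □
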